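\documentclass[12pt]{article}
\usepackage[text={160mm,225mm},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\begin{document}

\title{\bf An elementary proof of posterior contraction\\
for nonparametric mixture components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a finite mixture with nonparametric components, the individual components
are much harder to learn than the mixture itself. Zhang, Wei, Guha and Nguyen
showed that, under a mixture of Dirichlet process mixtures, the posterior
recovers two well-separated Gaussian convolution components in $L_1$ at the
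nearly polynomial rate $n^{-c/\log\log n}$. We give a short, self-contained
proof. A binomial probability isolates one component as a weighted sum of
shifts of the mixture density, up to an exponentially small error. A pointwise
lower bound on the marginal likelihood then controls the posterior. The only
estimates quoted are the inequalities of Hoeffding and of Dvoretzky, Kiefer and
Wolfowitz. No orthogonal expansion, matrix inversion, entropy bound or known
posterior rate is used. The same proof covers any number of components and any
positive separation, uniformly over the true density.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

When a sample is pooled from several unlabeled subpopulations, one often wants
the distribution of each of them, and a parametric form for these distributions
can be hard to justify. A flexible alternative takes each one to be a Gaussian
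density convolved with an arbitrary mixing measure, with different mixing
measures confined to disjoint intervals. The components then overlap, yet they
remain identifiable. One could recover them by first estimating the mixing
measure, but Gaussian deconvolution has only logarithmic rates
\citep{fan1991,nguyen2013}.

The components can be learned much faster than that. For two components,
\citet{aragam2023} proved that $L_1$ accuracy $\epsilon$ has sample complexity
$(1/\epsilon)^{\Theta(\log\log(1/\epsilon))}$. Their estimator expands the
components in two shifted Hermite bases and solves an ill-conditioned linear
system. \citet{zhang2025} obtained the Bayesian counterpart. Their main theorem,
Theorem~7.2, gives posterior contraction of the component densities at the rate
$n^{-c/\log\log n}$ under a mixture of Dirichlet process mixtures (MDPM). Its
proof reworks the determinant estimates for that linear system, inserts a kernel
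density estimator, and turns the result into a test. The test is combined with
a prior concentration bound derived from \citet{ghosal2001}.

The closest later work known to us is by \citet{nguyen2026}. For a countably
discrete true mixing measure, they obtain the same rate for local features such
as the mass of a separated block and the center and spread of an isolated atom.
The $L_1$ error of a general component density is not among the targets they
list. Masses are handled by an Orlicz--Wasserstein inverse bound. For centers
and spreads they approximate an indicator by a polynomial and identify the
resulting moments through Hermite polynomials. Their posterior statements then
draw on a known Hellinger contraction rate.

In this paper we prove the theorem of \citet{zhang2025} from first principles.
Like \citet{nguyen2013} and \citet{nguyen2026}, we pass through a deterministic
inverse bound, and like the latter we approximate an indicator. Two things make
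the proof short. First, the approximant is a polynomial of degree $m$ in
$e^{u/m}$, where $u$ is the latent location. Multiplying a mixing measure by an
exponential merely shifts and reweights its Gaussian convolution. Thus a whole
component density can be read off from the mixture, with no moments to identify
and no series to truncate. Second, the resulting bound needs only some
polynomial rate for the mixture \emph{distribution function}. Such a rate
follows from a crude prior estimate and one change of measure.

Sections~\ref{sec:prelim} and~\ref{sec:model} collect the tools and the
assumptions. The inverse bound is stated in Section~\ref{sec:ident} and the
contraction results in Section~\ref{sec:rates}. The complete proof of the main
theorem occupies Appendices~\ref{app:inverse}, \ref{app:mixture}
and~\ref{app:main}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph*{The normal kernel}
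Let $g$ be the $N(0,\sigma^2)$ density. For a finite signed measure $\mu$, write
$(g*\mu)(x)=\int g(x-u)\,d\mu(u)$, so that $\|g*\mu\|_1\le|\mu|(\mathbb R)$.
Completing the square gives the classical tilting identity
\begin{equation}\label{eq:tilt}
e^{tu}\,g(x-u)=e^{tx+\sigma^2t^2/2}\,g(x+\sigma^2t-u).
\end{equation}
Since $\partial_u\log g(x-u)=(x-u)/\sigma^2$, we also have
\begin{equation}\label{eq:ratio}
g(x-v)\ge e^{-|u-v|(1+|x|)/\sigma^2}\,g(x-u),\qquad u,v\in[0,1],\ x\in\mathbb R.
\end{equation}

\paragraph*{Two concentration inequalities}
Let $t>0$. If $Y\sim\mathrm{Binomial}(m,q)$, then \citep{hoeffding1963}
\begin{equation}\label{eq:hoeffding}
\Pr(|Y/m-q|\ge t)\le 2e^{-2mt^2}.
\end{equation}
If $\widehat F_n$ is the empirical distribution function of $n$ independent
draws from a distribution function $F$, then \citep{dkw1956,massart1990}
\begin{equation}\label{eq:dkw}
\Pr(\|\widehat F_n-F\|_\infty>t)\le 2e^{-2nt^2}.
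\end{equation}

\paragraph*{Dirichlet processes}
Let $V\sim\mathrm{DP}(H)$, and partition the underlying space into finitely many
sets $J$ with $H(J)>0$. By definition \citep{ferguson1973}, the vector
$(V(J))_J$ has the law of $(Z_J/\sum_{J'}Z_{J'})_J$, where the
$Z_J\sim\mathrm{Gamma}(H(J),1)$ are independent.

\section{Model and prior assumptions}
\label{sec:model}

Fix $K\ge2$, $\sigma>0$, $0<\underline w<1/K$, and pairwise disjoint compact
intervals $I_1,\dots,I_K$ of positive length, listed from left to right. An
affine change of the data preserves $L_1$ distances and posterior probabilities.
We therefore assume that the convex hull of $\bigcup_kI_k$ is $[0,1]$, and let
$\gamma>0$ be the smallest distance between two of the intervals. The weights
range over
\[
S=\Big\{w\in\Delta^{K-1}:\ \underline w\le w_k\le\frac{1-\underline w}{K-1}
\text{ for all }k\Big\},
\]
a compact convex set of positive volume in the probability simplex
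$\Delta^{K-1}$. The model $\mathcal F$ consists of the mixtures
\[
f=\sum_{k=1}^Kw_kf_k=g*G,\qquad f_k=g*V_k,\qquad G=\sum_{k=1}^Kw_kV_k,
\]
where $w\in S$ and $V_k$ is any probability measure on $I_k$. We write $F$ for
the distribution function of $f$. The corresponding objects for
$f_0\in\mathcal F$ are $w_{k0},f_{k0},V_{k0},G_0$ and $F_0$.

The MDPM prior $\Pi$ is specified by three assumptions.
\begin{enumerate}[label=(A\arabic*),ref=A\arabic*]
\item\label{A1} The vector $w$ has a truncated Dirichlet law. That is, its
density on $S$ is proportional to $\prod_kw_k^{\alpha_k-1}$, with all
$\alpha_k>0$.
\item\label{A2} $V_k\sim\mathrm{DP}(H_k)$, where $H_k$ is a finite measure on
$I_k$ that is positive in the following sense. For some $B,b>0$ and all
intervals $J\subseteq I_k$ of length $|J|>0$,
\begin{equation}\label{eq:positive}
H_k(J)\ge\exp(-B|J|^{-b}).
\end{equation}
\item\label{A3} The variables $w,V_1,\dots,V_K$ are independent.
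\end{enumerate}

\begin{remark*}
\citet{zhang2025} call the base measures finite and positive, without
quantifying positivity. Their Lemma~D.2 uses the prior mass estimate from the
proof of Theorem~5.1 of \citet{ghosal2001}, where the base measure has a
continuous, strictly positive density. Condition~\eqref{eq:positive} is much
weaker: any density bounded below by $\beta>0$ satisfies it with $b=1$ and
$B=1/\beta$. Some quantitative meaning of positivity is indispensable, since
Proposition~\ref{prop:thin} shows that the main theorem can fail for a base
measure that merely has full support.
\end{remark*}

The observations $X^{(n)}=(X_1,\dots,X_n)$ are independent with density
$f_0\in\mathcal F$, and $\Pi(\cdot\mid X^{(n)})$ is the posterior. The letter $C$
denotes a positive constant that may change from one occurrence to the next. It
depends only on $\mathcal F$ and $\Pi$, and in particular not on $f_0$.

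\section{Quantitative identifiability}
\label{sec:ident}

Our first result bounds the distance between components by the Kolmogorov
distance between the mixtures.

\begin{theorem}\label{thm:inverse}
For all $f,f_0\in\mathcal F$, all $1\le i\le K$ and all integers $m\ge1$,
\[
\|f_i-f_{i0}\|_1\le
C\Big(e^{-\gamma^2m/8}+(3m)^m\,\|F-F_0\|_\infty^{1/4}\Big).
\]
\end{theorem}

Setting $F=F_0$ and letting $m\to\infty$ shows that the components are
identifiable. The competition between $e^{-\gamma^2m/8}$ and $(3m)^m$ is the
source of the iterated logarithm in the rate.

The proof, in Appendix~\ref{app:inverse}, approximates $\mathbf 1_{I_i}$ by the
binomial construction of \citet{bernstein1912}, with success probability
$\frac m2(e^{u/m}-1)$. In view of \eqref{eq:tilt}, this choice produces finite
differences of the mixture density where a polynomial in $u$ would produce
derivatives. A related exchange of Hermite functions for finite differences of
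Gaussians appears in \citet{calcaterra2008}.

\section{Posterior contraction rates}
\label{sec:rates}

\subsection{Posterior contraction of the mixture distribution function}
\label{sec:mixture}

Any polynomial rate will serve as input to Theorem~\ref{thm:inverse}, so we make
no attempt to optimize the exponent.

\begin{theorem}\label{thm:mixture}
Assume \eqref{A1}--\eqref{A3}, and let $a=1/(3b+6)$. For all sufficiently large
$n$,
\[
\sup_{f_0\in\mathcal F}E_{f_0}\,
\Pi\big(\|F-F_0\|_\infty>2n^{-a}\mid X^{(n)}\big)\le e^{-\sqrt n}.
\]
\end{theorem}

The prior enters only through the next lemma, which takes the place of the usual
Kullback--Leibler prior mass condition \citep{ghosal2000}.

\begin{lemma}\label{lem:prior}
Assume \eqref{A1}--\eqref{A3}. For all $f_0\in\mathcal F$ and all integers
$N\ge2$,
\[
\Pi\Big(f:\ f(x)\ge e^{-C(1+|x|)/N}f_0(x)\text{ for all }x\in\mathbb R\Big)
\ge e^{-CN^{b+1}}.
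\]
\end{lemma}

If the data were drawn from the prior predictive law, \eqref{eq:dkw} would force
the posterior to concentrate near $\widehat F_n$. Lemma~\ref{lem:prior} carries
this conclusion over to the true law. This kind of change of measure goes back
to \citet{schwartz1965}, and \citet{kleijn2021} develops it under the name of
remote contiguity. Concentration inequalities for estimators were used to obtain
posterior rates by \citet{gine2011}. Both results above are proved in
Appendix~\ref{app:mixture}.

\subsection{Posterior contraction of the components}
\label{sec:components}

Theorems~\ref{thm:inverse} and~\ref{thm:mixture}, with $m$ of order
$\log n/\log\log n$, give the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{A1}--\eqref{A3}, and let $c=\gamma^2/(150(b+2))$. For all
sufficiently large $n$,
\[
\sup_{f_0\in\mathcal F}E_{f_0}\,
\Pi\Big(\max_{1\le i\le K}\|f_i-f_{i0}\|_1>n^{-c/\log\log n}
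\;\Big|\;X^{(n)}\Big)\le e^{-\sqrt n}.
\]
In particular, if $\epsilon_n\ge n^{-c/\log\log n}$ and $M_n\to\infty$, then for
every $f_0\in\mathcal F$ and every $i$,
\[
\Pi\big(\|f_i-f_{i0}\|_1>M_n\epsilon_n\mid X^{(n)}\big)\to0
\quad\text{in $P_{f_0}^n$-probability.}
\]
\end{theorem}

\begin{remark*}
Theorem~7.2 of \citet{zhang2025} is the second assertion, with an unspecified
positive constant in place of $c$, in the case $K=2$,
$I_k=[c_k-r_k,c_k+r_k]$ and $|c_1-c_2|>8\max(r_1,r_2)$. Here $K$ is arbitrary
and the intervals need only be disjoint. Up to the value of $c$, the rate
matches the minimax lower bound of \citet{aragam2023} for two components.
\end{remark*}

The last statement explains why \eqref{A2} spells out what positivity means. It
plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:thin}
Drop \eqref{eq:positive}, and let $H_1([0,s])=\exp(-e^{1/s})$ for
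$0<s\le|I_1|$, so that $H_1$ has support $I_1$. If $V_{10}$ is the point mass at
$0$, then for some $\kappa>0$,
\[
\Pi\big(\|f_1-f_{10}\|_1\le\kappa/\log n\mid X^{(n)}\big)\to0
\quad\text{in $P_{f_0}^n$-probability.}
\]
\end{proposition}

\section{Conclusions}

The nearly polynomial rate for nonparametric components comes from one
trade-off. A combination of $m+1$ exponentials picks out one interval with error
$e^{-\Omega(m)}$, and its coefficients are of size $e^{O(m\log m)}$. For the
Gaussian kernel, each exponential acts as a weighted shift of the observable
density. Hence any procedure with values in $\mathcal F$ that learns the mixture
distribution function at a polynomial rate also learns the components at a rate
$n^{-c/\log\log n}$. The MDPM posterior is one such procedure.

\appendix

\section{Proofs for Section \ref{sec:ident}: Theorem \ref{thm:inverse}}
\label{app:inverse}

\begin{proof}[Proof of Theorem \ref{thm:inverse}]
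\emph{Step 1: an approximate indicator.}
Let $q(u)=\frac m2(e^{u/m}-1)$. We have $q(0)=0$ and
$\frac12\le q'(u)\le\frac12e^u$ on $[0,1]$. Hence $q$ maps $[0,1]$ into itself,
and the intervals $q(I_k)$ are at least $\gamma/2$ apart. Let $T$ be the set of
$j\in\{0,\dots,m\}$ with $\operatorname{dist}(j/m,q(I_i))<\gamma/4$, and put
\[
\chi(u)=\sum_{j\in T}\binom mj q(u)^j\big(1-q(u)\big)^{m-j}=\Pr(Y\in T),
\qquad Y\sim\mathrm{Binomial}(m,q(u)).
\]
For $u\in I_i$, the event $Y\notin T$ forces $|Y/m-q(u)|\ge\gamma/4$. For
$u\in I_k$ with $k\ne i$, the event $Y\in T$ forces the same deviation. By
\eqref{eq:hoeffding},
\begin{equation}\label{eq:approx}
|\chi-\mathbf 1_{I_i}|\le2e^{-\gamma^2m/8}\quad\text{on }I_1\cup\dots\cup I_K.
\end{equation}
As polynomials in $e^{u/m}$, the functions $q$ and $1-q$ have absolute
coefficient sums $m$ and $m+1$. This sum is subadditive and submultiplicative,
so, with $t_l=l/m\in[0,1]$,
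\begin{equation}\label{eq:coeff}
\chi(u)=\sum_{l=0}^m\lambda_le^{t_lu},\qquad
\sum_{l=0}^m|\lambda_l|\le\sum_{j=0}^m\binom mjm^j(m+1)^{m-j}\le(3m)^m.
\end{equation}

\emph{Step 2: isolating a component.}
Put $\mu=G-G_0$ and
\[
h=g*\mu=f-f_0,\qquad h_i=g*(\mathbf 1_{I_i}\mu)=w_if_i-w_{i0}f_{i0}.
\]
The measure $|\mu|$ lives on $\bigcup_kI_k$ and has mass at most $2$. Thus
\eqref{eq:approx} gives $\|h_i-g*(\chi\mu)\|_1\le4e^{-\gamma^2m/8}$. By
\eqref{eq:tilt},
\[
\big(g*(\chi\mu)\big)(x)=
\sum_{l=0}^m\lambda_l\,e^{t_lx+\sigma^2t_l^2/2}\,h(x+\sigma^2t_l).
\]
Substituting $y=x+\sigma^2t_l$ in the $l$th term turns its exponential factor
into $e^{t_ly-\sigma^2t_l^2/2}\le e^{|y|}$. Therefore, by \eqref{eq:coeff},
\begin{equation}\label{eq:key}
\|h_i\|_1\le4e^{-\gamma^2m/8}+(3m)^m\int e^{|y|}|h(y)|\,dy.
\end{equation}

\emph{Step 3: changing the distances.}
Let $\delta=\|F-F_0\|_\infty$. For all $y$ and all $s>0$ we have
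$|\int_y^{y+s}h|\le2\delta$. Since $|h'|\le2\|g'\|_\infty$, it follows that
$|h(y)|\le2\delta/s+Cs$, and minimizing over $s$ yields
$\|h\|_\infty\le C\delta^{1/2}$. Also $|h(y)|\le\bar g(y)$, where
$\bar g(y)=\max_{u\in[0,1]}g(y-u)$ has Gaussian tails. Hence
\[
\int e^{|y|}|h(y)|\,dy\le
\|h\|_\infty^{1/2}\int e^{|y|}\,\bar g(y)^{1/2}\,dy\le C\delta^{1/4}.
\]
Finally, $w_{i0}(f_i-f_{i0})=h_i-(\int h_i)f_i$, so
$\|f_i-f_{i0}\|_1\le2\|h_i\|_1/\underline w$. The theorem now follows from
\eqref{eq:key}.
\end{proof}

\section{Proofs for Section \ref{sec:mixture}: Lemma \ref{lem:prior} and
Theorem \ref{thm:mixture}}
\label{app:mixture}

\begin{proof}[Proof of Lemma \ref{lem:prior}]
Partition each $I_k$ into $N$ intervals of equal length, called cells. Fix $k$,
and represent the masses that $V_k$ gives to the cells $J\subseteq I_k$ by gamma
variables $Z_J$, as in Section~\ref{sec:prelim}. By \eqref{A2}, the shape
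parameter $\theta=H_k(J)$ satisfies $e^{-CN^b}\le\theta\le H_k(I_k)$. At any
$z\in[N^{-2},2]$, the density of $Z_J$ is therefore
\[
\frac{\theta z^{\theta}e^{-z}}{z\,\Gamma(\theta+1)}
\ge C^{-1}\theta N^{-2H_k(I_k)}\ge e^{-CN^b}.
\]
So with probability at least $(N^{-2}e^{-CN^b})^N\ge e^{-CN^{b+1}}$,
\[
N^{-2}\le Z_J-V_{k0}(J)\le2N^{-2}\quad\text{for every cell }J\subseteq I_k.
\]
In that case $\sum_JZ_J\le1+2/N$, and so $V_k(J)\ge e^{-2/N}V_{k0}(J)$ for all
these cells.

Next let $w_0=(w_{10},\dots,w_{K0})$. By convexity, the set
$(1-\frac1N)w_0+\frac1NS$ lies in $S$, where the density of $w$ is bounded away
from zero. This set thus has probability at least $C^{-1}N^{1-K}$. On it,
$w_k\ge(1-\frac1N)w_{k0}\ge e^{-2/N}w_{k0}$ for all $k$.

By \eqref{A3}, with probability at least $e^{-CN^{b+1}}$ we have
$G(J)\ge e^{-4/N}G_0(J)$ for all $KN$ cells. The cells have length at most
$1/N$, so on this event \eqref{eq:ratio} gives, for every $x$,
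\begin{align*}
f(x)&\ge\sum_JG(J)\inf_{u\in J}g(x-u)\\
&\ge e^{-C(1+|x|)/N}\sum_JG_0(J)\sup_{u\in J}g(x-u)
\ \ge\ e^{-C(1+|x|)/N}f_0(x).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixture}]
Let $p_n(x)=\int\prod_{j=1}^nf(x_j)\,d\Pi(f)$ be the marginal likelihood of
$x\in\mathbb R^n$. Define
\begin{equation}\label{eq:omega}
\Omega_n=\Big\{x:\ \sum_{j=1}^n(1+|x_j|)\le Dn\Big\},\qquad
D=1+\log\sup_{f\in\mathcal F}E_f\,e^{1+|X_1|}<\infty.
\end{equation}
Markov's inequality gives $P_{f_0}^n(\Omega_n^c)\le e^{-n}$. Apply
Lemma~\ref{lem:prior} with $N=\lceil n^{3a}\rceil$, and restrict the integral
defining $p_n$ to the set in that lemma. Since $3a(b+1)=1-3a$, we obtain
\begin{equation}\label{eq:change}
\prod_{j=1}^nf_0(x_j)\le e^{CN^{b+1}+CDn/N}\,p_n(x)\le e^{Cn^{1-3a}}\,p_n(x),
\qquad x\in\Omega_n.
\end{equation}
Let $R(x)=\Pi(\|F-\widehat F_n\|_\infty>n^{-a}\mid X^{(n)}=x)$. By Bayes'
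formula, Fubini's theorem and \eqref{eq:dkw},
\begin{equation}\label{eq:bayes}
\int R(x)\,p_n(x)\,dx
=\int P_f^n\big(\|F-\widehat F_n\|_\infty>n^{-a}\big)\,d\Pi(f)
\le2e^{-2n^{1-2a}}.
\end{equation}
The triangle inequality, followed by \eqref{eq:dkw}, \eqref{eq:change} and
\eqref{eq:bayes}, now gives
\begin{align*}
E_{f_0}\,\Pi\big(\|F-F_0\|_\infty>2n^{-a}\mid X^{(n)}\big)
&\le P_{f_0}^n\big(\|\widehat F_n-F_0\|_\infty>n^{-a}\big)+E_{f_0}R(X^{(n)})\\
&\le2e^{-2n^{1-2a}}+e^{-n}+2e^{Cn^{1-3a}-2n^{1-2a}}.
\end{align*}
The last line does not depend on $f_0$. As $0<a<1/6$, it is at most
$e^{-\sqrt n}$ for large $n$.
\end{proof}

\section{Proofs for Section \ref{sec:components}: Theorem \ref{thm:main} and
Proposition \ref{prop:thin}}

\subsection{Completing the proof of the main theorem}
\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $a=1/(3b+6)$ and $m=\lceil a\log n/(5\log\log n)\rceil$. For large $n$ we
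have $3m\le\log n$, and hence $(3m)^m\le n^{a/5}\log n$. Whenever
$\|F-F_0\|_\infty\le2n^{-a}$, Theorem~\ref{thm:inverse} therefore gives
\[
\max_i\|f_i-f_{i0}\|_1\le
C\Big(n^{-\gamma^2a/(40\log\log n)}+n^{-a/20}\log n\Big).
\]
Since $c=\gamma^2a/50$, the right side is at most $n^{-c/\log\log n}$ for large
$n$. Theorem~\ref{thm:mixture} yields the first assertion. The second follows by
Markov's inequality, because eventually $M_n\ge1$.
\end{proof}

\subsection{A base measure that is too thin}

\begin{proof}[Proof of Proposition \ref{prop:thin}]
For $u\in[0,1]$ we have
$\int_0^\infty\{g(x-u)-g(x)\}\,dx=\int_{-u}^0g\ge g(1)u$. Hence
$\|f_1-f_{10}\|_1\ge g(1)\int u\,dV_1(u)$. Put $s=1/(2\log n)$ and
$\kappa=g(1)/4$. On the set
\[
U_n=\{f:\ \|f_1-f_{10}\|_1\le\kappa/\log n\}
\]
we have $\int u\,dV_1\le s/2$, and so $V_1([0,s])\ge1/2$. For large $n$, the
prior mean of $V_1([0,s])$ is $H_1([0,s])/H_1(I_1)=e^{-n^2}/H_1(I_1)$. Markov's
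inequality gives $\Pi(U_n)\le Ce^{-n^2}$.

By \eqref{eq:ratio}, every $f\in\mathcal F$ satisfies
$|\log(f(x)/f_0(x))|\le(1+|x|)/\sigma^2$. On the set $\Omega_n$ of
\eqref{eq:omega}, whose probability tends to one, Bayes' formula therefore gives
$\Pi(U_n\mid X^{(n)})\le e^{2Dn/\sigma^2}\,\Pi(U_n)\to0$.
\end{proof}

\end{document}
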